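Claude

*Autonomous unpublished manuscript*

# Temporal Differences and Least Squares with Nonlinear Architectures: A Sharp Threshold, and a Policy Evaluation Method that Converges for Every λ

**Abstract**

We study the least squares iteration by which approximate λ-policy iteration evaluates a fixed policy, for a problem with discount factor $\alpha$, on-policy weighting of the states, and an arbitrary, possibly nonconvex, approximation architecture. With exact expectations and exact fits, the iteration converges to the true cost-to-go vector for every problem and every closed architecture containing that vector if and only if $\lambda>2-1/\alpha$. Below this threshold it can diverge. We then give a modification that works for every λ and every architecture. It needs only a routine for least squares fitting. With exact fits, its asymptotic squared error is at most 20 times the classical bound for linear architectures. For finite architectures and sub-Gaussian noise, we obtain finite-sample bounds from trajectories and from independent transitions. When the architecture contains the true cost-to-go, the bounds for $\lambda=0$ on complete trajectories, measured at the sampled states, are minimax optimal up to a constant. For every λ, the unmodified iteration has a worst-case squared temporal difference error that is larger by a factor of order at least $1/(1-\alpha)$. The method also applies to optimal stopping.

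## 1. INTRODUCTION

We consider a fixed stationary policy $\mu$ of a dynamic programming problem with states $1,\ldots,n$ and discount factor $\alpha\in(0,1)$. There may also be a cost-free termination state 0, at which all cost-to-go functions vanish. Let $P$ be the matrix of transition probabilities among $1,\ldots,n$. Transition costs may be random, and $\bar g$ denotes the vector of expected one-stage costs. The cost-to-go vector $J^\mu$ is the fixed point of $T_\mu J=\bar g+\alpha PJ$.

For $\lambda\in[0,1]$, adding to $J$ the $\alpha\lambda$-discounted sum of its temporal differences (TD for short) gives

$$T^{(\lambda)}J=J+(I-\alpha\lambda P)^{-1}(T_\mu J-J)=J^\mu+A(J-J^\mu),\tag{1.1}$$

where

$$A=\sum_{k=1}^\infty c_kP^k,\qquad c_k=(1-\lambda)\lambda^{k-1}\alpha^k .$$

We use the notation

$$H=\frac1{1-\alpha},\qquad h=\frac1{1-\alpha\lambda},\qquad \beta=\sum_{k=1}^\infty c_k=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}=1-\frac hH.\tag{1.2}$$

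Thus $H$ is the horizon of the problem, and $h$ is the reduced horizon over which the TD are summed.

Let $\xi$ be a positive probability vector with $\xi'P\le\xi'$. Examples are a stationary distribution, and the normalized expected numbers of visits before termination. We call such weights *on-policy*, and we write $\langle J,\bar J\rangle_\xi=\sum_i\xi(i)J(i)\bar J(i)$, with norm $\|\cdot\|_\xi$.

An *architecture* is any nonempty set $F\subset\mathbb R^n$, such as the set of functions that a given neural network can represent. Its approximation error is $\epsilon_\xi=\inf_{f\in F}\|f-J^\mu\|_\xi$. For a fixed policy and exact expectations, the discounted version of the method of Bertsekas and Ioffe [BeI96, Eq. (3.2)] is

$$J_{t+1}\in\arg\min_{f\in F}\big\|f-T^{(\lambda)}J_t\big\|_\xi.\tag{1.3}$$

We call this the *least squares iteration*. For $\lambda=0$ it is fitted value iteration, and for $\lambda=1$ it is regression on Monte Carlo costs. The following facts are standard (see [TsV97], [TsV99], and, for the simulation-based theory, [NeB03]).

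**Proposition 1:** For on-policy weights:

(a) $P$ is nonexpansive, and $T^{(\lambda)}$ is a contraction of modulus $\beta$, with respect to $\|\cdot\|_\xi$.

(b) If $F$ is a subspace, the iteration (1.3) converges to a vector $J_\infty$ with $\|J_\infty-J^\mu\|_\xi^2\le\epsilon_\xi^2/(1-\beta^2)$.

The purpose of taking $\lambda<1$ in [BeI96] is to reduce variance. That report suggests that least squares fitting is more robust than TD(λ), but expects much of its advantage to disappear for nonlinear architectures. This case has since become central in practice, where neural networks are routinely fitted to sampled values of $T^{(\lambda)}J_t$.

The existing theory needs additional structure. Nonlinear TD(0) can diverge even with on-policy weights [TsV97]. Positive results assume an averaging architecture [Gor95], an architecture that is nearly closed under the Bellman mapping [MuS08], a reversible chain or related geometric conditions [Oll18], [BrB20], a network that stays near its linearization [CYL19], or a convex architecture [VaK25]. Gradient TD methods reach only stationary points [MSB09]. Other estimators weaken the closure assumption, but replace regression by a minimax problem or a tournament [UHJ20], [XiJ21]. Sharp statistical results are available for linear and kernel architectures [MPW20], [DuW22]. One can restore convergence by replacing $F$ with its convex hull. However, least squares over the hull can turn a squared error of order $1/N$, with $N$ samples, into one of order $1/\sqrt N$ [LeM09].

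In this paper we assume no structure on $F$. We do assume that least squares problems over $F$ can be solved to a given tolerance. Our results are therefore reductions to regression, which may itself be computationally hard.

In Section 2 we show that the iteration (1.3) is reliable for all architectures exactly when $h>H/2$, so that the horizon cannot even be halved. In Section 3 we remove this restriction by amplifying the TD before the fit and damping the result afterwards. In Section 4 we show that the resulting method has the statistical complexity of $F$ rather than that of its convex hull, and that it recovers a variance reduction by a factor of order $H$. In Section 5 we apply it to optimal stopping. We do not treat off-policy weights, or policy changes in general control problems.

## 2. THE THRESHOLD FOR THE LEAST SQUARES ITERATION

Projection on a nonconvex set can double the distance to a point of the set. This factor of 2 is familiar from projected gradient methods (see, e.g., [ORS18]), and it gives part (a) below. The other two parts show that nothing better is true. Note that the conditions $\beta<1/2$, $h>H/2$, and $\lambda>2-1/\alpha$ are equivalent.

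**Proposition 2:** Fix $\alpha$ and $\lambda$.

(a) If $\beta<1/2$, then for every problem, all on-policy weights, and every closed $F$, the iteration (1.3) satisfies

$$\|J_t-J^\mu\|_\xi\le(2\beta)^t\|J_0-J^\mu\|_\xi+\frac{\epsilon_\xi}{1-2\beta}.$$

(b) If $\beta\ge1/2$, there is an example with $J^\mu\in F$ in which the iteration can remain forever at a point other than $J^\mu$.

(c) If $\beta>1/2$, there is a finite chain, weighted by its stationary distribution, and a closed architecture containing $J^\mu$, such that $\|J_t\|_\xi\to\infty$ for every $J_0\in F$ other than $J^\mu$ and every choice of minimizers. The architecture is a Lipschitz function of one scalar parameter.

**Proof:** We drop the subscript $\xi$ from norms and inner products.

(a) Let $b=T^{(\lambda)}J_t$. Then $\|J_{t+1}-b\|\le\|J^\mu-b\|+\epsilon_\xi$, so that

$$\|J_{t+1}-J^\mu\|\le2\|b-J^\mu\|+\epsilon_\xi\le2\beta\|J_t-J^\mu\|+\epsilon_\xi .$$

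(b) Take one state with a self-transition, zero cost, $F=\{0,1\}$, and $J_0=1$. Then $T^{(\lambda)}J_0=\beta$, and 1 is a nearest point of $F$.

(c) Choose an integer $\ell\ge4$ such that

$$2\sum_{k=1}^\infty c_k\Big(1-\frac{k+2}\ell\Big)-1>\frac{10}\ell.\tag{2.1}$$

Define $\rho>1$ by $\rho^2-1=c_1/(4\ell)$. Then choose $n\ge4\ell+8$ so large that

$$\sum_{k>n/4}c_k\le\frac{c_1}{4\ell},\qquad\rho^{-n/2}\le\frac1\ell.\tag{2.2}$$

Let the chain be a deterministic cycle of $n$ states with zero costs, so that $\xi$ is uniform and $J^\mu=0$. Let $x_0$ be the indicator of $\ell$ consecutive states, scaled to have norm 1, and let $x_j=P^jx_0$ for all integers $j$. With $\phi(D)=\max\{0,1-|D|/\ell\}$, we have

$$\phi(i-j)\le\langle x_i,x_j\rangle\le1,$$

with equality on the left if $|i-j|\le n-\ell$. For real $r$, define $x(r)$ by linear interpolation between consecutive $x_j$. Then $P^kx(r)=x(r+k)$ and $1-1/\ell\le\|x(r)\|^2\le1$. The architecture is the closed set

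$$F=\{0\}\cup\{\rho^rx(r)\mid r\in\mathbb R\},$$

which is Lipschitz in the parameter $\rho^r\in[0,\infty)$.

Suppose that $J_t=\rho^rx(r)$. Minimizing the distance from $AJ_t$ to $\rho^{r+s}x(r+s)$ amounts to maximizing the score

$$q(s)=2\rho^sb(s)-\rho^{2s}\|x(r+s)\|^2,\qquad b(s)=\sum_{k=1}^\infty c_k\langle x(r+s),x(r+k)\rangle .$$

The zero vector has score 0, while $q(0)>10/\ell$ by Eq. (2.1). We claim that no $s\le0$ maximizes $q$.

For $s<-n/2$, we have $q(s)\le2/\ell$ by Eq. (2.2). For $-n/2\le s\le0$ and $1\le k\le n/4$, round $r+s$ and $r+k$ independently to neighboring integers so as to preserve their means. Let $D$ be the second integer minus the first. Then $D\ge0$, $|D-(k-s)|<2$, and

$$\langle x(r+s),x(r+k)\rangle=E[\phi(D)],\qquad\langle x(r+s+1),x(r+k)\rangle=E[\phi(D-1)].$$

If $s<3-\ell$, then $D\ge\ell-3$. Hence $b(s)\le4/\ell$ and $q(s)\le8/\ell<q(0)$.

There remains the case $3-\ell\le s\le0$. We have

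$$E[\phi(D-1)-\phi(D)]=\frac{\mathrm P(1\le D\le\ell)-\mathrm P(D=0)}\ell.\tag{2.3}$$

The event $D=0$ is possible only if the integer parts of $r+s$ and $r+k$ differ by 1. Their fractional parts then satisfy $\theta\le\theta'$, so that $\mathrm P(D=0)=\theta(1-\theta')\le1/4$ and $D\le2$. Thus the expression (2.3) is nonnegative. For $k=1$ it is at least $1/(2\ell)$, since then $D\le\ell$. By Eq. (2.2), it follows that $b(s+1)-b(s)\ge c_1/(4\ell)$. Since $\|x(r+s+1)\|=\|x(r+s)\|\le1$ and $b\ge0$, we obtain

$$q(s+1)-q(s)\ge\rho^s\Big(2\big(b(s+1)-b(s)\big)-(\rho^2-1)\Big)>0,$$

which proves the claim.

Therefore $J_t=\rho^{r_t}x(r_t)$ with $r_t$ strictly increasing. If $r_t$ had a finite limit $r$, then by continuity $s=0$ would maximize the score at $r$, contrary to the claim. Hence $r_t\to\infty$. **Q.E.D.**

For $\alpha=0.99$, the guarantee of part (a) requires $\lambda>0.9898\ldots$, which leaves little room for variance reduction.

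## 3. AMPLIFIED LEAST SQUARES

In the example of Prop. 2(b), the TD point in the right direction, but they are too small to move the fit to a different part of $F$. This suggests fitting an amplified target and then taking a short step toward the fit.

We describe the method in a Euclidean space with any inner product, for a mapping $T$ that is a contraction of modulus $\beta<1$. The mapping need not be affine. Let

$$m=1-\beta^2,\qquad\gamma=\frac m{50}.$$

The method maintains two vectors, starting with $J_0=Y_0\in F$. At iteration $t$, it forms

$$b_t=TY_t,\qquad z_t=J_t+\frac1{2\gamma}(b_t-J_t).\tag{3.1}$$

It then computes a least squares fit $f_t\in F$ with tolerance $\eta\ge0$,

$$\|f_t-z_t\|^2\le\inf_{f\in F}\|f-z_t\|^2+\eta,\tag{3.2}$$

and it sets

$$J_{t+1}=J_t+\gamma(f_t-J_t),\qquad Y_{t+1}=Y_t+\frac\gamma2(J_t-Y_t).\tag{3.3}$$

We call this the *amplified least squares method*. The vectors $J_t$ and $Y_t$ are convex combinations of members of $F$. If a single member is wanted, one more fit $f$, with target $Y_t$, satisfies

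$$\|f-V\|\le2\|Y_t-V\|+\inf_{f'\in F}\|f'-V\|+\sqrt\eta$$

for every vector $V$.

The ingredients have separate antecedents. The first update in Eq. (3.3) is the interpolation of the optimistic variant in [BeI96], applied to function values rather than parameters. For a constant $b_t$, the update of $J_t$ is a form of relaxed greedy approximation [Jon92], [LBW96]. Using $1/(2\gamma)$ rather than $1/\gamma$ in Eq. (3.1) penalizes the spread of the fits, as in the Q-aggregation method of [DRZ12]. The lagging vector $Y_t$ plays the role of a slowly updated target network [LHP16]. What has to be shown is that the combination remains stable when the target depends on the earlier fits.

Fix a reference vector $V$, a noise vector $w$, and a comparison function $f^*\in F$. Define

$$\Omega=\sup_{f\in F}\Big\{2\langle w,f-f^*\rangle-\frac\gamma4\|f-f^*\|^2\Big\},\qquad R=5\|f^*-V\|^2+\Omega+2\gamma\eta.\tag{3.4}$$

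The quantity $\Omega\ge0$ is an offset complexity in the sense of [LRS15]. The supremum is over $F$ and not over its convex hull, which is what gives the fast rates of Section 4.

The next proposition contains the basic inequality. It includes a slack $\nu_t$ for later use, and it does not require the targets $b_t$ to come from a contraction.

**Proposition 3:** Let the method be run with any targets $b_t$, and write $b_t=V+w+a_t$. Assume that for some $\nu_t\ge0$,

$$\|a_t\|^2\le\beta^2\|Y_t-V\|^2+\nu_t,\qquad\|a_{t+1}-a_t\|^2\le\frac{\gamma^2}4\big(\|J_t-Y_t\|^2+\nu_t\big).\tag{3.5}$$

Then the quantity

$$\Phi_t=\Big(1-\frac\gamma2\Big)\|J_t-V-a_t\|^2+2\|Y_t-V\|^2$$

satisfies

$$\Phi_{t+1}\le\Big(1-\frac{\gamma m}8\Big)\Phi_t-\frac\gamma{16}\|Y_t-V-a_t\|^2-\frac{\gamma^2}8\|f_t-V\|^2+\gamma(R+2\nu_t).\tag{3.6}$$

**Proof:** Write

$$e=J_t-V,\quad y=Y_t-V,\quad v=e-a_t,\quad s=f_t-J_t,\quad u=f^*-V.$$

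Then $z_t=J_t+(w-v)/(2\gamma)$. Comparing $f_t$ with $f^*$ in Eq. (3.2) gives

$$\Big\|s+\frac{v-w}{2\gamma}\Big\|^2\le\Big\|u-e+\frac{v-w}{2\gamma}\Big\|^2+\eta .$$

We expand, multiply by $2\gamma$, and use $s-(u-e)=f_t-f^*$, to obtain

$$2\gamma\|s\|^2+2\langle s,v\rangle\le2\gamma\|u-e\|^2+2\langle u-e,v\rangle+2\langle w,f_t-f^*\rangle+2\gamma\eta.\tag{3.7}$$

We have

$$\tfrac12\|f_t-V\|^2-\|u\|^2\le\|f_t-f^*\|^2\le2\|s\|^2+2\|u-e\|^2.$$

Writing $\gamma/4=\gamma/2-\gamma/4$ in the definition of $\Omega$, we therefore get

$$2\langle w,f_t-f^*\rangle\le\Omega+\gamma\|s\|^2+\gamma\|u-e\|^2-\frac\gamma8\|f_t-V\|^2+\frac\gamma4\|u\|^2 .$$

We substitute this in Eq. (3.7), together with the relations

$$\|u-e\|^2\le2\|u\|^2+2\|e\|^2,\qquad2\langle u,v\rangle\le4\|u\|^2+\tfrac14\|v\|^2,$$

$$2\langle e,v\rangle=\|e\|^2+\|v\|^2-\|a_t\|^2 .$$

Since $4+6\gamma+\gamma/4\le5$, the result is

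$$\frac{\|v+\gamma s\|^2-\|v\|^2}\gamma\le-\frac34\|v\|^2-(1-6\gamma)\|e\|^2+\|a_t\|^2-\frac\gamma8\|f_t-V\|^2+R.\tag{3.8}$$

We next account for the motion of the target. We have $J_{t+1}-V-a_{t+1}=(v+\gamma s)-(a_{t+1}-a_t)$. The inequality $(1-\theta)\|x+x'\|^2\le\|x\|^2+\|x'\|^2/\theta$, with $\theta=\gamma/2$, and Eq. (3.5) yield

$$\Big(1-\frac\gamma2\Big)\|J_{t+1}-V-a_{t+1}\|^2\le\|v+\gamma s\|^2+\frac\gamma2\big(\|e-y\|^2+\nu_t\big).\tag{3.9}$$

The term $\|e-y\|^2$ is compensated by the averaging in $Y_t$, since

$$2\|Y_{t+1}-V\|^2=2\|y\|^2+\gamma\big(\|e\|^2-\|y\|^2\big)-\gamma\Big(1-\frac\gamma2\Big)\|e-y\|^2.\tag{3.10}$$

Combining Eqs. (3.8)-(3.10) and using $\|a_t\|^2-\|y\|^2\le-m\|y\|^2+\nu_t$, we obtain

$$\frac{\Phi_{t+1}-\Phi_t}\gamma\le-\frac14\|v\|^2-\frac{1-\gamma}2\|e-y\|^2-m\|y\|^2+6\gamma\|e\|^2-\frac\gamma8\|f_t-V\|^2+R+2\nu_t .$$

Now $6\gamma\|e\|^2\le12\gamma\|y\|^2+12\gamma\|e-y\|^2$. By the choice of $\gamma$, the first four terms on the right add up to at most

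$$-\frac14\big(\|v\|^2+\|e-y\|^2\big)-\frac{3m}4\|y\|^2 .$$

Equation (3.6) follows from the two inequalities

$$\frac18\big(\|v\|^2+\|e-y\|^2\big)\ge\frac1{16}\|y-a_t\|^2,\qquad\frac18\|v\|^2+\frac m4\|y\|^2\ge\frac m8\Phi_t .$$

**Q.E.D.**

The proof uses Eq. (3.2) only to compare $f_t$ with $f^*$. It is therefore enough that the fitting routine come within $\eta$ of the loss of one good member of the architecture.

**Proposition 4:** Let $T$ be a contraction of modulus $\beta$, let $V$ be any vector, and take $w=TV-V$ in Eq. (3.4). Let $E_t=e^{-m^2t/400}\|J_0-V\|^2$. For every architecture $F$ and every $f^*\in F$:

(a) For all $t$,

$$\|Y_t-V\|^2\le3E_t+\frac{4R}m .$$

(b) For every integer $K\ge400/m^2$,

$$\frac1K\sum_{t=K}^{2K-1}\big\|(TY_t-Y_t)-(TV-V)\big\|^2\le12E_K+32R .$$

(c) Let $T=T^{(\lambda)}$ for any $\lambda\in[0,1]$, with on-policy weights and $\eta=0$. Then

$$\limsup_{t\to\infty}\|Y_t-J^\mu\|_\xi^2\le\frac{20\,\epsilon_\xi^2}{1-\beta^2}.$$

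If $J^\mu\in F$, then $Y_t$ and the fits $f_t$ converge geometrically to $J^\mu$.

**Proof:** With $a_t=TY_t-TV$, Eq. (3.5) holds with $\nu_t=0$. We have $\Phi_0\le6\|J_0-V\|^2$ and $\gamma m/8=m^2/400$, so Eq. (3.6) gives

$$\Phi_t\le6E_t+\frac{8R}m .$$

This proves (a). By summing Eq. (3.6) over $t=K,\ldots,2K-1$, we bound the left side in (b) by

$$\frac{16\Phi_K}{\gamma K}+16R\le2m\Phi_K+16R\le12E_K+32R.$$

For (c), take $V=J^\mu$, so that $w=0$ and $R=5\|f^*-J^\mu\|_\xi^2$, and take the infimum over $f^*$ in (a). If $J^\mu\in F$, we may take $R=0$, and Eq. (3.6) also gives $\|f_t-J^\mu\|_\xi^2\le8\Phi_t/\gamma^2$. **Q.E.D.**

Thus the error bound of Prop. 1(b) extends to every architecture, up to a constant that we have not tried to optimize. The price is in the number of fits. Our bound per digit of accuracy is of order $(H/h)^2$, compared with $H/h$ for the iteration (1.3) on a subspace.

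## 4. SIMULATION-BASED IMPLEMENTATION

We now assume that the only information available is a set of $N$ simulated transitions $(i_k,g_k,j_k)$, $k=1,\ldots,N$, from state $i_k$ to state $j_k$ at cost $g_k$. The same set is used at every iteration. We identify a function $f$ with the vector $(f(i_1),\ldots,f(i_N))$, and we use the inner product $\langle x,x'\rangle=\frac1N\sum_kx_kx'_k$. Equation (3.2) is then an ordinary regression problem. We let $V=J^\mu$.

**Assumption 1:** The architecture $F$ is finite. The noise terms

$$\omega_k=g_k+\alpha J^\mu(j_k)-J^\mu(i_k)$$

satisfy $E[e^{s\omega_k}\mid i_k\text{ and the earlier transitions}]\le e^{s^2\sigma^2/2}$ for all real $s$, where $\sigma>0$.

We fix $\delta\in(0,1)$ and write

$$L=\log\frac{5|F|^2}\delta .$$

For a parametric architecture, $\log|F|$ is at most the number of bits used to store the parameters. The letter $C$ denotes an absolute constant.

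### Trajectories

Suppose that $i_{k+1}=j_k$, except that after a termination a new trajectory begins at a state chosen by any nonanticipative rule. Define the shift $S$ on $\mathbb R^N$ by $(Sx)_k=x_{k+1}$ if $k<N$ and $j_k\ne0$, and $(Sx)_k=0$ otherwise. The vector of TD and the sampled version of $T^{(\lambda)}$ are

$$d(J)=g+\alpha SJ-J,\qquad\hat TJ=J+G\,d(J),\qquad G=(I-\alpha\lambda S)^{-1}.\tag{4.1}$$

Let $\epsilon=\min_{f\in F}\|f-V\|$. Let $\zeta=J^\mu(j_N)$, which is 0 if the last trajectory is complete.

We bound the error in both the values and the TD. The latter is what matters when a randomized policy is improved by using weighted sums of TD, as in actor-critic methods.

**Proposition 5:** Let Assumption 1 hold, and run the amplified method with $T=\hat T$ and with $\beta$ given by Eq. (1.2). Let $\bar Y$ be the average of $Y_K,\ldots,Y_{2K-1}$, where $K\ge400/m^2$. With probability at least $1-\delta$,

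$$\|\bar Y-V\|^2\le C\Big(\frac Hh\,\epsilon^2+H^2\,\frac{\sigma^2L+\zeta^2}N+\eta+E_K\Big),\tag{4.2}$$

$$\|d(\bar Y)-d(V)\|^2\le C\Big(\epsilon^2+hH\,\frac{\sigma^2L+\zeta^2}N+\eta+E_K\Big).\tag{4.3}$$

**Proof:** The linear part of $\hat T$ is $\hat A=\sum_kc_kS^k$. Since $\|S\|\le1$, the mapping $\hat T$ is a contraction of modulus $\beta$ for every realization of the data. Hence Prop. 4 applies, with

$$w=G\omega-\alpha\zeta\,G\mathbf 1_N,$$

where $\mathbf 1_N$ is the last coordinate vector. We need to bound $\Omega$.

Fix $f,f'\in F$, and let $x=f-f'$ and $z=G'x$, where $G'$ is the transpose. The component $z_k$ is a discounted sum of $x(i_k),x(i_{k-1}),\ldots$ along the current trajectory, so it is known before transition $k$ occurs. By Assumption 1, for $s>0$,

$$E\Big[\exp\Big(s\sum_k\omega_kz_k-\frac{s^2\sigma^2}2\sum_kz_k^2\Big)\Big]\le1 .$$

We also have $\|z\|\le h\|x\|$. We take $s=\gamma/(8\sigma^2h^2)$ and apply Markov's inequality and a union bound. With probability at least $1-|F|^2e^{-L}$, for all pairs $f,f'$,

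$$2\langle G\omega,x\rangle-\frac\gamma8\|x\|^2\le\frac{16\sigma^2h^2L}{\gamma N}.\tag{4.4}$$

Furthermore, since $\|G\mathbf 1_N\|^2\le h/N$,

$$-2\alpha\zeta\langle G\mathbf 1_N,x\rangle-\frac\gamma8\|x\|^2\le\frac{8h\zeta^2}{\gamma N}.$$

Let $f^*$ attain the minimum that defines $\epsilon$. Using $m\ge1-\beta=h/H$, we obtain

$$R\le5\epsilon^2+\frac{800\,hH\sigma^2L+400\,H\zeta^2}N+2\gamma\eta .$$

Equation (4.2) now follows from Prop. 4(a) and convexity. For Eq. (4.3), note that

$$d(J)-d(V)=(I-\alpha\lambda S)\big((\hat TJ-J)-(\hat TV-V)\big),$$

and use $\|I-\alpha\lambda S\|\le2$, Prop. 4(b), and convexity. **Q.E.D.**

No mixing assumption was needed. The factor $h$ in Eq. (4.3) expresses the variance reduction obtained by lowering λ. The next proposition shows that the bounds for $\lambda=0$ cannot be improved, and that the least squares iteration does not attain the second one for any λ.

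**Proposition 6:** Let $\alpha\ge0.9$ and $\ell=\lceil H\rceil$. Let $p$ be a positive integer, and let $N$ be a positive multiple of $2p\ell(\ell+1)$. There is an absolute constant $c>0$ for which the following hold. All the problems involved satisfy Assumption 1, with $|F|=2^p$, $J^\mu\in F$, and $\zeta=0$.

(a) There is a family of problems with a common chain and a common architecture, such that every estimate $\hat J\in\mathbb R^N$ computed from the data satisfies, on average over the family,

$$E\|\hat J-V\|^2\ge c\,\frac{H^2\sigma^2p}N,\qquad E\|d(\hat J)-d(V)\|^2\ge c\,\frac{H\sigma^2p}N .$$

(b) For every $\lambda\in[0,1]$, there are a problem, an architecture, and a starting point $J_0\in F$, such that the iteration $J_{t+1}\in\arg\min_{f\in F}\|f-\hat TJ_t\|$ satisfies

$$E\|d(J_t)-d(V)\|^2\ge c\,\frac{H^2\sigma^2p}N,\qquad\forall\ t\ge1 .$$

**Proof:** (a) There are $p$ starting states, and we simulate $M=N/(p(\ell+1))\ge\ell$ trajectories from each. From starting state $j$, a cost-free transition selects an observed sign $s=\pm1$ with equal probability. It is followed by $\ell$ deterministic transitions, the last of which terminates. Their costs are independent and normal, with variance $\sigma^2$ and mean $s\,b_j\kappa$, where $\kappa=\sigma/\sqrt{M\ell}$. The family is indexed by $b\in\{-1,1\}^p$, and $F$ consists of the corresponding cost-to-go vectors.

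The cost-to-go is 0 at a starting state. At a later state with $r$ transitions remaining, it is $s\,b_j\kappa H(1-\alpha^r)$. The noise of the first transition is a random sign times a number of magnitude at most $\kappa H\le\sigma$, so Assumption 1 holds.

Let $b$ be uniformly distributed. A sufficient statistic for $b_j$ is normal with mean $b_j$ and variance 1. Any estimate of $b_j$ therefore fails to have the correct sign with probability at least 0.15, and has mean squared error at least 0.15.

In each trajectory, at least $\ell/2$ components of $V$ equal $b_j$ times a known number of magnitude at least $\kappa H/3$. The first component of $d(V)$ in each trajectory equals $b_j$ times a known number of magnitude $\alpha\kappa H(1-\alpha^\ell)\ge\kappa H/2$. Hence the two mean squared errors are at least

$$\frac{0.15\,pM\ell\,\kappa^2H^2}{18N}\qquad\text{and}\qquad\frac{0.15\,pM\kappa^2H^2}{4N}.$$

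The result follows since $M\ell\kappa^2=\sigma^2$ and $\ell\le2H$.

(b) Take $p$ disjoint deterministic paths that end in termination, and simulate each once. Each has the even length $N/p\ge4H$. The costs are independent and normal with mean 0 and variance $\sigma^2$, so $V=0$. Let

$$F=\Big\{\sum_{j=1}^pb_jx^j\ \Big|\ b\in\{0,1\}^p\Big\},$$

where $x^j\ge0$ is supported on path $j$. The $x^j$ are orthogonal, so the fit selects $b_j=1$ whenever

$$\langle\hat AJ_t,x^j\rangle+\langle G\omega,x^j\rangle>\tfrac12\|x^j\|^2.\tag{4.5}$$

Suppose first that $h\ge H/4$. Let $x^j$ equal $\kappa$ at the odd-numbered states of path $j$, and 0 elsewhere. The components of $G'x^j$ add up to at least $\kappa h\big(N/(2p)-h\big)\ge\kappa hN/(4p)$. By the Cauchy-Schwarz inequality, $\|G'x^j\|^2\ge h^2\|x^j\|^2/8$.

Choose $\kappa$ so that $\|x^j\|^2=\sigma^2h^2/(2N)$. The normal variable $\langle G\omega,x^j\rangle$ then has standard deviation at least $\|x^j\|^2/2$. Since $\langle\hat AJ_t,x^j\rangle\ge0$, with probability at least 0.15 Eq. (4.5) holds for all $t$. Finally, $\|(I-\alpha S)x^j\|\ge\|x^j\|$, so

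$$E\|d(J_t)-d(V)\|^2\ge0.15\,p\,\frac{\sigma^2h^2}{2N},$$

which has the required form.

Suppose next that $h<H/4$, so that $\beta>3/4$. Let $x^j$ equal $\kappa$ on all of path $j$, and start with all $b_j=1$. Since $\sum_kkc_k=\beta h$,

$$\langle\hat Ax^j,x^j\rangle\ge\beta\Big(1-\frac{hp}N\Big)\|x^j\|^2>\tfrac12\|x^j\|^2 .$$

Thus $b_j$ remains equal to 1 on the event $\langle G\omega,x^j\rangle\ge0$, which has probability 1/2. The TD error at the last transition of the path then has magnitude $\kappa$, and $\kappa$ can be arbitrarily large. **Q.E.D.**

The amplified method does not depend on $\delta$, so the bounds of Prop. 5 can be integrated to give bounds in expectation. For $\lambda=0$, $\epsilon=\zeta=\eta=0$, and $K$ large, they match both bounds of Prop. 6(a) up to an absolute constant.

### Independent Transitions

Suppose now that the transitions are independent, with $i_k$ drawn from on-policy weights $\xi$. There are no trajectories, so only $\lambda=0$ is available. By Prop. 2, the least squares iteration can then fail for every $\alpha>1/2$, even with exact expectations.

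We run the amplified method with $\beta=\alpha$ and the targets

$$(b_t)_k=g_k+\alpha Y_t(j_k).\tag{4.6}$$

The updates (3.3) are understood as updates of functions of the state. The sampled mapping is no longer a contraction, and this is where the slack $\nu_t$ and the term $\|f_t-V\|^2$ in Prop. 3 are needed. The resulting bound is in the norm $\|\cdot\|_\xi$, so it also covers states that were never sampled.

**Proposition 7:** Let Assumption 1 hold, and assume that $|f(i)-J^\mu(i)|\le B$ for all $f\in F$ and all $i$. With probability at least $1-\delta$, for all $t$,

$$\|Y_t-J^\mu\|_\xi^2\le C\Big(H\epsilon_\xi^2+H^2\,\frac{(\sigma^2+B^2)L}N+\eta+B^2e^{-t/(400H^2)}\Big).\tag{4.7}$$

**Proof:** Let $\kappa=\gamma/768$ and $\theta=2B^2L/(\kappa N)$. Let $X=\{f-V\mid f\in F\}$. Denote by $\langle\cdot,\cdot\rangle_+$ and $\|\cdot\|_+$ the empirical inner product and norm at the next states $j_k$.

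For $x,x'\in X$, the products $x(i_k)x'(i_k)$ and $x(j_k)x'(j_k)$ are bounded by $B^2$. Because $\xi'P\le\xi'$, both have second moment at most $B^2\|x\|_\xi^2$. By Bernstein's inequality, with probability at least $1-4|F|^2e^{-L}$, for all ordered pairs $x,x'$, each of $\langle x,x'\rangle$ and $\langle x,x'\rangle_+$ differs from its mean by at most

$$\sqrt{\frac{2B^2\|x\|_\xi^2L}N}+\frac{4B^2L}{3N}\le\kappa\|x\|_\xi^2+\theta.\tag{4.8}$$

We take $w=\omega$. The argument for Eq. (4.4), with $G=I$ and $h=1$, gives $\Omega\le16\sigma^2L/(\gamma N)$ with probability at least $1-|F|^2e^{-L}$. We work on the intersection of these events, which has probability at least $1-\delta$.

The functions $J_t-V$ and $Y_t-V$ are convex combinations of members $x$ of $X$. Let $s_t$ and $\bar s_t$ be the same convex combinations of the numbers $\|x\|_\xi^2$. Thus $s_0=\bar s_0=\|J_0-V\|_\xi^2$, and

$$s_{t+1}=s_t+\gamma\big(\|f_t-V\|_\xi^2-s_t\big),\qquad\bar s_{t+1}=\bar s_t+\frac\gamma2(s_t-\bar s_t).\tag{4.9}$$

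Let $x$ now stand for either $Y_t-V$ or $J_t-Y_t$. By bilinearity and Eq. (4.8), each of $\|x\|^2$ and $\|x\|_+^2$ is within $2\kappa(s_t+\bar s_t)+4\theta$ of the corresponding population squared norm. Using $\xi'P\le\xi'$ again, we obtain

$$\|x\|_+^2\le\|x\|^2+\nu_t,\qquad\nu_t=4\kappa(s_t+\bar s_t)+8\theta .$$

The vectors $a_t=b_t-V-w$ satisfy

$$\|a_t\|\le\alpha\|Y_t-V\|_+,\qquad\|a_{t+1}-a_t\|\le\frac\gamma2\|J_t-Y_t\|_+.\tag{4.10}$$

Hence Eq. (3.5) holds, and so does Eq. (3.6).

Let $U_t=\kappa(48s_t+32\bar s_t)$. By Eq. (4.9),

$$\frac{U_{t+1}-U_t}\gamma+2\nu_t=48\kappa\|f_t-V\|_\xi^2-24\kappa s_t-8\kappa\bar s_t+16\theta .$$

Equation (4.8) gives $\|f_t-V\|_\xi^2\le2\|f_t-V\|^2+2\theta$, and we have $96\kappa=\gamma/8$. So the right side is at most

$$\frac\gamma8\|f_t-V\|^2-\frac{U_t}4+17\theta .$$

When this is combined with Eq. (3.6), the terms $\|f_t-V\|^2$ cancel, and we get

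$$\Phi_{t+1}+U_{t+1}\le\Big(1-\frac{\gamma m}8\Big)(\Phi_t+U_t)+\gamma(R+17\theta).$$

We have $\Phi_0+U_0\le7B^2$. By Eq. (4.8), we also have $\|Y_t-V\|_\xi^2\le\|Y_t-V\|^2+\kappa\bar s_t+\theta\le\Phi_t+U_t+\theta$. Therefore

$$\|Y_t-V\|_\xi^2\le7B^2e^{-m^2t/400}+\frac8m(R+17\theta)+\theta .$$

Choose $f^*$ to attain $\epsilon_\xi$, so that $\|f^*-V\|^2\le2\epsilon_\xi^2+\theta$. Equation (4.7) follows from the bound on $\Omega$, the definition of $\theta$, and $m\ge1/H$. **Q.E.D.**

In this sampling model, a factor of order $H$ on the approximation error is unavoidable even for linear architectures, when the number of states is large relative to $N$ [MPW20].

## 5. APPLICATION TO OPTIMAL STOPPING

Proposition 3 makes no use of linearity, so it also applies to a control problem. Suppose that at each state $i$ of a chain with stationary distribution $\xi$, we may either stop at a known cost $c(i)$ or continue. The optimal cost is $J^*=\min\{c,Q^*\}$, where the optimal cost of continuing satisfies

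$$Q^*(i)=E\big[g+\alpha\min\{c(j),Q^*(j)\}\mid i\big].$$

Linear architectures for $Q^*$ are analyzed in [TsV99]. For nonconvex architectures, error bounds for regression methods, such as those of [Zan13] for finite horizon problems, have constants that grow exponentially with the number of stages. The amplified method gives a bound that is polynomial in the horizon, and it requires only that $Q^*$ itself be well approximated.

We use independent transitions, and we replace Eq. (4.6) by

$$(b_t)_k=g_k+\alpha\min\{c(j_k),Y_t(j_k)\}.$$

Let $\mu_t$ be the policy that stops at $i$ if and only if $c(i)\le Y_t(i)$.

**Proposition 8:** Let the assumptions of Prop. 7 hold with $Q^*$ in place of $J^\mu$, with $\epsilon_\xi=\min_{f\in F}\|f-Q^*\|_\xi$, and with

$$\omega_k=g_k+\alpha\min\{c(j_k),Q^*(j_k)\}-Q^*(i_k).$$

With probability at least $1-\delta$, for all $t$, the right side of Eq. (4.7) bounds $\|Y_t-Q^*\|_\xi^2$. Furthermore,

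$$\sum_i\xi(i)\big(J^{\mu_t}(i)-J^*(i)\big)\le H\,\|Y_t-Q^*\|_\xi .$$

**Proof:** Take $V=Q^*$ and $w=\omega$. The proof of Prop. 7 uses the form of the targets only through Eq. (4.10). That equation remains valid because $|\min\{c,x\}-\min\{c,x'\}|\le|x-x'|$. This proves the first assertion.

If $\mu_t$ stops at $i$, then

$$J^{\mu_t}(i)-J^*(i)=c(i)-J^*(i)\le|Y_t(i)-Q^*(i)|.$$

If it continues, then

$$J^{\mu_t}(i)-J^*(i)=Q^*(i)-J^*(i)+\alpha\big(P(J^{\mu_t}-J^*)\big)(i),$$

and $Q^*(i)-J^*(i)\le|Y_t(i)-Q^*(i)|$. Since $J^{\mu_t}\ge J^*$, in both cases

$$J^{\mu_t}-J^*\le|Y_t-Q^*|+\alpha P(J^{\mu_t}-J^*).$$

Multiplying by $\xi'$ and using the Cauchy-Schwarz inequality gives the second assertion. **Q.E.D.**
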